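\documentclass[11pt, a4paper]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage{fullpage}
\usepackage[breaklinks]{hyperref}

\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof for equally spaced agents]
{The Hegselmann-Krause dynamics for equally spaced agents: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study $n$ agents on the real line who obey the Hegselmann-Krause dynamics
and whose initial gaps all equal the confidence bound. Hegarty and Wedin
proved that this system sheds three agents from each end every five time
steps until fewer than six remain, and they determined its final clusters and
its exact freezing time, which is $5n/6+O(1)$. We give a short proof of their
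theorem which can be checked by hand. It rests on one small table and on a
two-sided exponential bound for the gaps, which passes from $n$ agents to the
$n-6$ agents left after five steps. The same argument covers all spacings
between $0.996$ and $1$ times the confidence bound, as well as a one-sided
infinite sequence of agents with such a spacing.
\end{abstract}

\maketitle

\section{Introduction}\label{sect:intro}

In the bounded confidence model of Hegselmann and Krause \cite{HK}, agents
$1,\dots,n$ hold real opinions $x_t(1)\le\dots\le x_t(n)$ at times
$t=0,1,2,\dots$, and each agent repeatedly adopts the average of the opinions
close to its own. With the confidence bound scaled to $1$, the rule is
\begin{equation}\label{eq:update}
x_{t+1}(i)=\frac{1}{|\mathcal N_t(i)|}\sum_{j\in\mathcal N_t(i)}x_t(j),
\qquad \mathcal N_t(i)=\{j:|x_t(j)-x_t(i)|\le 1\}.
\end{equation}
The \emph{receptivity graph} $G_t$ joins two agents when their opinions at
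time $t$ differ by at most $1$. The agents holding one given opinion form a
\emph{cluster}. The system \emph{freezes} at the first time from which no
opinion changes, equivalently the first time at which every component of
$G_t$ is a cluster.

Every system of $n$ agents freezes within $O(n^3)$ steps \cite{BBCN, MT}.
Wedin and Hegarty \cite{WH} found systems that need $\Omega(n^2)$ steps, and a
recent preprint of Ye and Goel \cite{YG} raises this to $\Omega(n^3)$. The
earlier, linear, lower bound came from the equally spaced configuration
$\bm{\mathcal E}_n=(1,2,\dots,n)$. As reported in \cite{HW}, Krause noticed in
simulations that $\bm{\mathcal E}_n$ breaks up in a regular pattern, and Kurz
\cite{Ku} stated a formula for its freezing time without proof. Hegarty and
Wedin established the complete picture.

\begin{theorem}[{\cite[Theorem 1.1]{HW}}]\label{thm:main}
Let $n=6k+l\ge2$ with $0\le l\le5$, and run \eqref{eq:update} from
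$\bm{\mathcal E}_n$.
\par (i) At each of the times $5,10,\dots,5k$, the three outermost agents at
each end of the middle component split off as a component of their own. Each
such triple becomes a cluster one step later.
\par (ii) The frozen configuration is symmetric about $\frac{n+1}2$. It
consists of $2k$ clusters of size $3$ and, when $l>0$, a further cluster of
size $l$ located at $\frac{n+1}2$.
\par (iii) The freezing time is $5k+\varepsilon(l)$, where
\begin{equation}\label{eq:remainder}
\begin{array}{c|cccccc}
l&0&1&2&3&4&5\\ \hline
\varepsilon(l)&1&1&1&2&5&6
\end{array}
\end{equation}
\end{theorem}

The only earlier proof we know of is that of \cite{HW}; our references are to
the arXiv version. It first treats an infinite sequence of agents, by computing
the matrix of five consecutive steps and checking five polynomial inequalities
numerically. It then returns to finite systems through a sequence of
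replacement operators, whose errors have to be summed. Finally, six families
of systems with $5$ to $10$ agents are followed by computer.

Our purpose is to give a simpler proof. We use no result of \cite{HW}, but we
keep several of its ideas: working with gaps, restarting the clock every five
steps, comparing with constant gap vectors, and bounding the deviation of the
gaps from $1$ by a geometric sequence. What is new is the choice of bound, a
multiple of $3^{-i}+3^{-(n-i)}$. Exponential barriers of this kind are a
standard tool for the heat equation. Averaging over three neighbours multiplies
this one by $13/9$, while deleting three agents at each end gains a factor of
$27$, which far outweighs $(13/9)^5$. The induction can therefore be run on
the finite system itself, until at most five agents are left. No infinite
system, five-step matrix or machine computation is needed.

Section \ref{sect:pfmain} contains the proof of Theorem \ref{thm:main}.
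Section \ref{sect:other} notes what the same argument gives for slightly
smaller spacings and for infinitely many agents.

\section{Proof of Theorem \ref{thm:main}}\label{sect:pfmain}

Three facts are immediate from \eqref{eq:update}. Symmetry about a point is
preserved. The interval spanned by a component never grows, so different
components evolve independently for ever. A component whose opinions have
diameter in $(0,1]$ becomes a cluster in exactly one step.

Let $\bm y_t\in\mathbb R^{n-1}$ be the vector of gaps,
$y_t(i)=x_t(i+1)-x_t(i)$. Inequalities between vectors are meant entrywise,
and $\one=(1,\dots,1)$. If $n\ge3$ and $G_t$ is the path $1,2,\dots,n$, then
\eqref{eq:update} gives $\bm y_{t+1}=B\bm y_t$, where
\begin{equation}\label{eq:B}
(B\bm y)(i)=
\begin{cases}
\frac16y(1)+\frac13y(2), & i=1,\\[2pt]
\frac13\bigl(y(i-1)+y(i)+y(i+1)\bigr), & 2\le i\le n-2,\\[2pt]
\frac13y(n-2)+\frac16y(n-1), & i=n-1.
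\end{cases}
\end{equation}
The map $B$ preserves inequalities and keeps gaps in $(0,1]$. When all gaps
lie in $(0,1]$, the graph is the path if and only if any two adjacent gaps
have sum greater than $1$.

We first compute the effect of $B$ on $\one$. To clear denominators, set
$\bm z_t=1296\,B^t\one$. Since $\one-B\one=(\frac12,0,\dots,0,\frac12)$,
linearity and symmetry give
\begin{equation}\label{eq:z}
z_t(i)=1296-a_t(i)-a_t(n-i),\qquad\text{where}\quad
\bm a_0=\bm 0,\quad \bm a_{t+1}=B\bm a_t+(648,0,\dots,0).
\end{equation}
We have $a_t(i)=0$ for $i>t$. Hence, for $t\le n-1$, the right-hand end has
no effect on $\bm a_t$, and its non-zero entries are as follows:
\begin{equation}\label{eq:table}
\begin{array}{c|ccccc}
a_t(i)&i=1&i=2&i=3&i=4&i=5\\ \hline
t=1&648\\
t=2&756&216\\
t=3&846&324&72\\
t=4&897&414&132&24\\
t=5&935.5&481&190&52&8
\end{array}
\end{equation}
The table will only be used with $t\le n-1$.

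Call a gap vector $\bm y$ for $n\ge2$ agents \emph{admissible} if, for
$1\le i\le n-1$, we have $y(i)=y(n-i)$ and
\begin{equation}\label{eq:adm}
0\le 1-y(i)\le w_n(i):=\frac{3^{-i}+3^{-(n-i)}}6 .
\end{equation}
The gap vector $\one$ of $\bm{\mathcal E}_n$ is admissible. By convexity,
$w_n(i)\le w_n(1)$, which is always at most $\frac19$, and is at most
$\frac5{81}<\frac1{16}$ when $n\ge4$. So if $n\ge4$ and $\bm y$ is admissible,
then $\frac{15}{16}B^t\one\le B^t\bm y\le B^t\one$. As
$\frac{16}{15}\cdot1296=1382.4$, every linear form $L$ with non-negative
coefficients then satisfies
\begin{equation}\label{eq:test}
L(\bm z_t)\le1296\ \Longrightarrow\ L(B^t\bm y)\le1,
\qquad\quad
L(\bm z_t)\ge1383\ \Longrightarrow\ L(B^t\bm y)>1.
\end{equation}
This allows us to read off the receptivity graphs from the table.

The induction has two parts. An admissible system loses three agents at each
end in five steps, and what is left is again admissible.

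\begin{proposition}\label{prop:split}
Let $n\ge6$ and let $\bm y_0$ be admissible. Then $G_t$ is connected for
$t\le4$, while $\{1,2,3\}$ and $\{n-2,n-1,n\}$ are components of $G_5$ which
become clusters exactly at time $6$. Moreover, $y_5(i)=(B^5\bm y_0)(i)$ for
$4\le i\le n-4$.
\end{proposition}

\begin{proof}
Call the indices $2,\dots,n-2$ \emph{inner}. For $t\le3$, by \eqref{eq:z} and
\eqref{eq:table}, the two end entries of $\bm z_t$ are at least $1296-846=450$
and the inner ones are at least $1296-324=972$. Adjacent entries thus have sum
at least $1422$. By \eqref{eq:test} and induction on $t$, the graphs
$G_0,\dots,G_3$ are paths and $\bm y_4=B^4\bm y_0$.

Next, $z_4(1)+z_4(2)\le399+882=1281$, whereas each inner entry of $\bm z_4$ is
at least $1296-414-24=858$, so that two of them have sum at least $1716$. By
\eqref{eq:test} and symmetry, $G_4$ is the path together with the two edges
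$\{1,3\}$ and $\{n-2,n\}$. Agents $4,\dots,n-3$ have the same neighbours as
before, which proves the last assertion.

Write $\bm y=\bm y_4$. In the fifth step, agents $1$ and $2$ move to the mean
of the first three opinions, and agent $3$ to the mean of the first four.
Therefore
\[
y_5(1)=0,\qquad y_5(2)=\tfrac1{12}\bigl(y(1)+2y(2)+3y(3)\bigr)\in(0,1].
\]
By symmetry, it only remains to show that $y_5(3)>1$. Agent $4$ averages over
$\{3,4,5\}$ if $n\ge7$, and over $\{3,4,5,6\}$ if $n=6$. So $y_5(3)=L(\bm y)$,
where
\[
L(\bm y)=
\begin{cases}
\frac1{12}\bigl(3y(1)+6y(2)+5y(3)+4y(4)\bigr), & n\ge7,\\[2pt]
\frac14\bigl(y(1)+2y(2)+2y(3)+2y(4)+y(5)\bigr), & n=6.
\end{cases}
\]
If $n\ge7$, the first four entries of $\bm z_4$ are at least $399$, $882$,
$1140$, $1140$, so $L(\bm z_4)\ge1395.75$. If $n=6$, then
$\bm z_4=(399,858,1032,858,399)$ and $L(\bm z_4)=1573.5$. In both cases
\eqref{eq:test} gives $y_5(3)>1$.
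\end{proof}

\begin{proposition}\label{prop:invariant}
Let $n\ge8$ and let $\bm y$ be admissible for $n$ agents. Then the vector
$\bm y'$ given by $y'(i)=(B^5\bm y)(i+3)$, $1\le i\le n-7$, is admissible for
$m=n-6$ agents.
\end{proposition}

\begin{proof}
Clearly $\bm y'$ is symmetric and $\bm y'\le\one$. For the remaining
inequality we use
\[
\one-B^5\bm y=(\one-B^5\one)+B^5(\one-\bm y)\le(\one-B^5\one)+B^5\bm w_n,
\]
and estimate the two terms on the right at the index $i+3$.

The numbers $a_5(j+3)$, $j\ge1$, are $52,8,0,0,\dots$, so
$a_5(j+3)\le162\cdot3^{-j}$. By \eqref{eq:z}, the first term is
\[
\frac{a_5(i+3)+a_5(m-i+3)}{1296}\le\frac{3^{-i}+3^{-(m-i)}}8=\frac34\,w_m(i).
\]
For the second term, note that $\frac13(3+1+\frac13)=\frac{13}9$. Thus
$B\bm w_n\le\frac{13}9\bm w_n$: equality holds at the inner indices, and at
the two ends \eqref{eq:B} omits one positive term of the three-point average
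and reduces another. Since $w_n(i+3)=w_m(i)/27$ and $(13/9)^5<6.3$, we get
\[
(B^5\bm w_n)(i+3)\le\frac{(13/9)^5}{27}\,w_m(i)\le\frac14\,w_m(i).
\]
Adding the two estimates gives $1-y'(i)\le w_m(i)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Starting from $\bm y_0=\one$, apply Propositions \ref{prop:split} and
\ref{prop:invariant} alternately for as long as at least six agents remain.
This proves (i). At time $5k$ there are $l$ agents left in the middle, and if
$l\ge2$ their gap vector is admissible. We claim that, for $2\le l\le5$, they
become a single cluster after exactly $\varepsilon(l)$ further steps. It
suffices to show that their diameter lies in $(0,1]$ after $\varepsilon(l)-1$
steps. We restart the clock, use the notation above for these $l$ agents, and
put their centre of symmetry at $0$.

\smallskip\noindent
{\sc Case $l=2$.} The diameter lies in $(0,1]$ at time $0$.

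\smallskip\noindent
{\sc Case $l=3$.} Both gaps lie in $[\frac89,1]$, so $G_0$ is the path. The
gaps are equal and $B$ halves them, so the diameter lies in $(0,1]$ at time
$1$.

\smallskip\noindent
{\sc Case $l=4$.} Here $\bm z_0\ge\bm z_1\ge\bm z_2=(540,864,540)$ and
$\bm z_3=(378,648,378)$. By \eqref{eq:test}, the graphs $G_0,G_1,G_2$ are
paths and $G_3$ has every edge except $\{1,4\}$. The opinions $(-p,-q,q,p)$ at
time $3$ therefore move to $(-p/3,0,0,p/3)$. Since $0<2p\le3$, the diameter
lies in $(0,1]$ at time $4$.

\smallskip\noindent
{\sc Case $l=5$.} The graph $G_0$ is the path. Writing $\bm y_0=(p,q,q,p)$, we
have $B\bm y_0=\theta B\one$ with $\theta=(p+2q)/3$, and
\[
1\ge\theta\ge1-\frac{w_5(1)+2w_5(2)}3=\frac{703}{729}>\frac{24}{25}.
\]
Now $\bm z_1\ge\bm z_2\ge\bm z_3=(450,900,900,450)$ and
$\frac{24}{25}\cdot1350=1296$, so $G_1,G_2,G_3$ are paths too. From
$\bm z_4=(375,750,750,375)$ we see that the opinions at time $4$ are
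$(-3c,-2c,0,2c,3c)$, where $c=375\,\theta/1296\in(\frac14,\frac3{10})$. As
$3c<1<4c$, they move to $\frac{5c}3(-1,-1,0,1,1)$. So the diameter at time $5$
is $10c/3\in(0,1]$.

\smallskip
This proves the claim, and (ii) follows because the whole configuration stays
symmetric about $\frac{n+1}2$. If $k\ge1$, the last two triples become
clusters at time $5k+1$. If $l\ge2$, the middle agents do so at time
$5k+\varepsilon(l)\ge5k+1$. If $l\le1$, then $k\ge1$ and nothing remains to
happen in the middle. This proves (iii).
\end{proof}

\begin{rem}
For $l=5$, the estimates in \cite{HW} allow two sequences of receptivity
graphs, according to whether the edge $\{1,3\}$ appears after three steps or
after four. The argument above shows that only the second occurs.
\end{rem}

\section{Other configurations of equally spaced opinions}\label{sect:other}

Hegarty and Wedin also prove the analogue of Theorem \ref{thm:main}(i) for the
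infinite configuration $(1,2,3,\dots)$, and they observe that both results
persist for spacings $d<1$ sufficiently close to $1$
\cite[Theorem 2.1 and Section 3]{HW}. The proof above gives these statements
as well, with an explicit range of $d$ which we have not tried to optimise.

\begin{theorem}\label{thm:other}
Let $0.996\le d\le1$.
\par (i) Theorem \ref{thm:main} holds for the initial configuration
$(d,2d,\dots,nd)$, with $\frac{n+1}2$ replaced by $\frac{(n+1)d}2$.
\par (ii) Starting from the infinite configuration $(d,2d,3d,\dots)$, the
agents $3j-2$, $3j-1$, $3j$ split off at time $5j$ and become a cluster at
time $5j+1$, for every $j\ge1$.
\end{theorem}

\begin{proof}
For (i), run the induction on gap vectors $\bm y$ such that $\bm y/d$ is
admissible. Proposition \ref{prop:invariant} carries over by linearity, and
all upper bounds on gaps remain valid. The second implication in
\eqref{eq:test} holds with $1388$ in place of $1383$, and we only applied it
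to values of at least $1395.75$. In the case $l=3$ the gaps still exceed
$\frac12$, and in the case $l=5$ we still have
$\theta\ge\frac{703}{729}d>\frac{24}{25}$.

For (ii), drop in addition the symmetry condition, the last line of
\eqref{eq:B}, and the terms containing $n-i$ in \eqref{eq:z} and
\eqref{eq:adm}. The proofs of Proposition \ref{prop:split} (in the case
$n\ge7$) and Proposition \ref{prop:invariant} then apply with every reference
to the right-hand end deleted, and the induction continues indefinitely.
\end{proof}

\begin{thebibliography}{BBCN}

\bibitem[BBCN]{BBCN} A. Bhattacharyya, M. Braverman, B. Chazelle and
H. L. Nguyen, \emph{On the convergence of the Hegselmann-Krause system},
Proceedings of the 4th Conference on Innovations in Theoretical Computer
Science, ACM, 2013, 61--66.

\bibitem[HW]{HW} P. Hegarty and E. Wedin, \emph{The Hegselmann-Krause dynamics
for equally spaced agents}, J. Difference Equ. Appl. \textbf{22} (2016),
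no.~11, 1621--1645; arXiv:1406.0819.

\bibitem[HK]{HK} R. Hegselmann and U. Krause, \emph{Opinion dynamics and
bounded confidence: models, analysis and simulation}, Journal of Artificial
Societies and Social Simulation \textbf{5} (2002), no.~3.

\bibitem[Ku]{Ku} S. Kurz, \emph{How long does it take to consensus in the
Hegselmann-Krause model?}, arXiv:1405.5757 (2014).

\bibitem[MT]{MT} S. Mohajer and B. Touri, \emph{On convergence rate of scalar
Hegselmann-Krause dynamics}, American Control Conference, IEEE, 2013,
206--210.

\bibitem[WH]{WH} E. Wedin and P. Hegarty, \emph{A quadratic lower bound for
the convergence rate in the one-dimensional Hegselmann-Krause bounded
confidence dynamics}, Discrete Comput. Geom. \textbf{53} (2015), no.~2,
478--486.

\bibitem[YG]{YG} Q. Ye and A. Goel, \emph{A Hegselmann-Krause chain with cubic
freezing time}, arXiv:2612.23998 (2026).

\end{thebibliography}

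\end{document}
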